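\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\toW}{\overset{W_2}{\to}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
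\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\mb}{\bar{\mathbf{m}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Mean-field empirical Bayes PCA discretizes its priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes matrix factorization (EBMF) learns priors for the principal components of a data matrix by maximizing a naive mean-field evidence lower bound. We ask which priors it learns when they are left fully nonparametric. In the spiked model with proportional dimensions, and at any fixed signal strength $s$, every local maximizer that retains a factor has priors whose number of atoms in a bounded interval does not grow with the dimension. Continuous priors are therefore never estimated consistently. For Gaussian components we deduce that EBMF is strictly less accurate than ordinary PCA at every super-critical $s$. We also determine the size of the effect for strong signals: the fitted prior has order $s^2$ atoms in $[-1,1]$, and its Kolmogorov error is of order $s^{-2}$.
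\end{abstract}

\section{Introduction}

Empirical Bayes versions of principal components analysis (PCA) estimate the distribution of the entries of each principal component (PC), and then use it as a prior for denoising. EBMF \cite{WS21} does this by maximizing a naive mean-field evidence lower bound (ELBO). EB-PCA \cite{ZSF22} does it within an Approximate Message Passing algorithm. Both can be run with the Kiefer--Wolfowitz nonparametric maximum likelihood estimator (NPMLE) \cite{KW56}, and their updates then look almost the same.

The priors estimated by EB-PCA are consistent, under a Lipschitz condition on the prior class \cite{ZSF22}. The simulations in that paper show different behavior for EBMF. Over ten iterations at weak signal strengths, its prior drifts, and for Gaussian or uniform PCs it ends up less accurate than PCA. This might be a transient of the iteration, or an effect confined to weak signals. We ask about the objective itself: \emph{which prior does the mean-field ELBO select?}

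Consider the model
\begin{equation}\label{eq:model}
\bY=\frac sn\,\bu\bv^\top+\bW\in\R^{n\times d},\qquad w_{ij}\overset{iid}{\sim}\cN(0,1/n),\qquad \gamma=d/n,
\end{equation}
and suppose for illustration that $\bu$ and $\bv$ have standard Gaussian entries. If the priors are restricted to be normal, the ELBO is maximized at multiples of the sample PCs \cite{NSBT13}. These have Gaussian entries, so the NPMLE computed from them is again asymptotically normal. It is tempting to conclude that nothing changes when the restriction is lifted.

We show that this conclusion is false for every $s$ at which a factor is retained. The maximizer is a clustering of the rows and columns, with a number of clusters in any bounded range that stays bounded as $n,d\to\infty$. This holds for all mean-zero true priors, and for local as well as global maximizers. The analysis has three parts:
\begin{enumerate}
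\item {\bf A reverse Poincar\'e inequality.} Reweighting the atoms of a prior changes the fitted log-density of the associated normal means problem by a function $h$, and the posterior means by $h'$. The cost to the ELBO is quadratic in $h$. The other factor can respond by aligning itself with the noise $\bW h'$, and the gain is quadratic in $h'$. At a local maximizer, no available $h$ can therefore oscillate quickly.
\item {\bf Many atoms generate fast oscillations.} The function $h$ associated to an atom is entire in the atom's location. If an interval holds many atoms, their span approximately contains the functions associated to complex locations, which are waves of high frequency. Together with the first part, this bounds the number of atoms.
\item {\bf Gaussian comparison.} For Gaussian PCs, we bound the ELBO by its optimum over normal priors, plus a small reward for nonlinear denoising, minus a penalty for non-Gaussianity. The penalty dominates unless it is exponentially small in $s^2$. This gives a matching lower bound on the number of atoms.
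\end{enumerate}
Section \ref{sec:method} defines the estimator and Section \ref{sec:theory} states the results. Proofs are in the appendices.

\subsection{Related literature}

Variational PCA with estimated normal priors goes back to \cite{Bis99}, and its global solution was found in \cite{NSBT13}. The extension to general prior classes, including unimodal and unrestricted ones, is due to \cite{WS21}. We know of no earlier description of the priors that it selects in these nonparametric classes. The empirical observation behind our question is from \cite{ZSF22}.

Errors of the naive mean-field approximation in low-rank models were established in \cite{GJM19,FMM21} for fixed priors. For estimated nonparametric priors, \cite{MSS23} proved consistency of a mean-field method in linear regression, in regimes where the approximation is asymptotically exact. In our setting the approximation error is small for large $s$, but optimizing over the prior turns it into a qualitative failure.

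The NPMLE is always discrete \cite{Lin83}. Polyanskiy and Wu \cite{PW20} bounded its number of atoms in terms of the squared range of the data, giving $O(\log n)$ for subgaussian samples; see \cite{HSW26} for the multivariate case. We borrow their idea of extending the optimality conditions to the complex plane. An analyticity argument for discreteness also appears in rate-distortion theory \cite{Ros94}. The optimality conditions of the NPMLE alone cannot give our bound, since the NPMLE is consistent for continuous priors. What we add is the second-order condition that couples the two factors.

Lemma \ref{lem:regret} is a relative of the regret--Hellinger inequalities of \cite{JZ09,CW26}. We need a version without extra logarithmic factors, whose constants are independent of the scale and tails of the prior, and we prove it directly. Lemma \ref{lem:compare} uses the Gaussian comparison that underlies the Chevet--Gordon bound on the norm of a random matrix \cite{DS01}.

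\section{The mean-field method}\label{sec:method}

\subsection{Objective}

EBMF models the signal as $\mathbf{a}\boldsymbol{\theta}^\top/n$, where $a_i\overset{iid}{\sim}\bar\pi$ and $\theta_j\overset{iid}{\sim}\pi$. The signal strength is absorbed into the priors. The posterior is approximated by $\prod_i\bar q_i(a_i)\prod_jq_j(\theta_j)$.

A \emph{fit} is a tuple $\Xi=(\bar q_1,\ldots,\bar q_n,\bar\pi,q_1,\ldots,q_d,\pi)$ of laws on $\R$ with finite second moments, for which the divergences below are finite. Let $\mb\in\R^n$ and $\m\in\R^d$ collect the means of the $\bar q_i$ and $q_j$. These are the estimated PCs. Set
\[
\bar t=\frac1n\sum_{i=1}^n\int a^2\,\bar q_i(da),\qquad t=\frac1d\sum_{j=1}^d\int\theta^2\,q_j(d\theta).
\]
Up to an additive constant, the ELBO is
\begin{equation}\label{eq:elbo}
\cF(\Xi)=\mb^\top\bY\m-\frac d2\,\bar t\,t-\sum_{i=1}^n\KL(\bar q_i\|\bar\pi)-\sum_{j=1}^d\KL(q_j\|\pi).
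\end{equation}
This is the objective of \cite{WS21} with known noise variance and unrestricted priors.

\begin{remark}\label{rem:scale}
The rescaling $(a,\theta)\mapsto(a/c,c\theta)$ does not change $\cF$. The \emph{fitted signal strength} is $\hat s=(\bar t\,t)^{1/2}$, and $\hat s=0$ means that EBMF discards the factor. When $\hat s>0$, the \emph{normalized priors} $\bar\pi^\circ$ and $\pi^\circ$ are the laws of $a/\bar t^{1/2}$ under $\bar\pi$ and of $\theta/t^{1/2}$ under $\pi$.
\end{remark}

\subsection{Local maximizers}

\begin{definition}
A fit $\Xi$ is a \emph{local maximizer} if, for every fit $\Xi'$, we have $\cF((1-\epsilon)\Xi+\epsilon\Xi')\le\cF(\Xi)$ for all sufficiently small $\epsilon>0$.
\end{definition}

This includes local maximizers in the weak, Wasserstein and total variation topologies. A global maximizer always exists (Lemma \ref{lem:exist}).

At a local maximizer scaled so that $\bar t=1$, the prior $\pi$ is the NPMLE for the normal means problem with observations $\bx=\bY^\top\mb$ and unit noise variance. The $q_j$ are the corresponding posteriors (Lemma \ref{lem:first}). The difference from a classical compound decision problem is that $\bx$ is itself being optimized.

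\section{Theoretical results}\label{sec:theory}

Write $N_L(\pi)$ for the number of atoms of $\pi$ in $[-L,L]$. We state the results for $(\pi^\circ,\m)$. Those for $(\bar\pi^\circ,\mb)$ follow on replacing $\bY$ by $\gamma^{-1/2}\bY^\top$, which changes $(\gamma,s,\hat s)$ to $(1/\gamma,\sqrt\gamma s,\sqrt\gamma\hat s)$.

\subsection{Assumptions}

We write $\bu\toW\bar\pi_*$ if the empirical law of the entries of $\bu$ converges to $\bar\pi_*$ in Wasserstein-2 distance. The abbreviation w.h.p.\ means with probability tending to one.

\begin{assumption}\label{as:model}
$\bY$ follows \eqref{eq:model}, and $n,d\to\infty$ with $\gamma>0$ and $s\ge0$ fixed. The pair $(\bu,\bv)$ is independent of $\bW$. In probability, $\bu\toW\bar\pi_*$ and $\bv\toW\pi_*$, where both laws have mean $0$ and variance $1$.
\end{assumption}

\subsection{A dimension-free bound on the number of atoms}

The first result is non-asymptotic and uses only the law of $\bW$. For a fit with $\hat s>0$, let $\kappa$ be the median normalized posterior variance of the left factor, defined as the $\lceil n/2\rceil$-th largest of the numbers $\Var(\bar q_i)/\bar t$.

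\begin{theorem}\label{thm:atoms}
Fix $\gamma$ and $k$. There is $C=C(\gamma,k)$ such that the following holds with probability at least $1-2e^{-n/2}$ over $\bW$. For every matrix $\bY$ with $\operatorname{rank}(\bY-\bW)\le k$, and every local maximizer of \eqref{eq:elbo} with $\hat s>0$,
\[
N_L(\pi^\circ)\le C\big(\hat s^2L^2+\kappa^{-1}\big)\qquad\text{for all }L\ge1.
\]
\end{theorem}

Every atom is counted, however small its weight. Some dependence on $\kappa$ is to be expected: if the left factor were known, this would be an ordinary normal means problem.

\begin{remark}
The matrix $\bY-\bW$ may depend on $\bW$. In the $K$-factor version of EBMF, the ELBO as a function of one factor is \eqref{eq:elbo}, with the other $K-1$ fitted rank-one terms subtracted from $\bY$ \cite{WS21}. So for a signal of rank $k$, the theorem applies to each fitted factor with constant $C(\gamma,k+K-1)$.
\end{remark}

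Imposing unimodality, one of the options proposed in \cite{WS21}, does not remove the effect.

\begin{proposition}\label{prop:unimodal}
Suppose both priors are restricted to be unimodal at $0$. At a local maximizer with $\hat s>0$, the law $\pi^\circ$ has a piecewise constant density on $\R\setminus\{0\}$. Theorem \ref{thm:atoms} holds with $N_L(\pi^\circ)$ replaced by the number of its jumps in $[-L,L]\setminus\{0\}$.
\end{proposition}

\subsection{Inconsistency in the spiked model}

We return to unrestricted priors. Under Assumption \ref{as:model}, the term $\kappa^{-1}$ can be controlled.

\begin{theorem}\label{thm:spiked}
Suppose Assumption \ref{as:model} holds.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a constant $C$, independent of $n$, such that w.h.p.\ every local maximizer with $\hat s\ge\epsilon$ satisfies $N_L(\pi^\circ)\le CL^2$ for all $L\ge1$.
\item[(b)] Suppose $\bar\pi_*$ has a density bounded by $M$. There are $s_0,C$ depending only on $(\gamma,M)$ such that w.h.p.\ every local maximizer with $\hat s\ge s_0$ satisfies $N_L(\pi^\circ)\le C\hat s^2L^2$ for all $L\ge1$.
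\end{enumerate}
\end{theorem}

The laws with at most $CL^2$ support points in $(-L,L)$ form a weakly closed set. Hence, if the support of $\pi_*$ has an accumulation point, then either the fitted factor vanishes or $\pi^\circ$ stays a fixed L\'evy distance from $\pi_*$ and from its reflection. This covers the Gaussian, uniform and point-normal examples of \cite{ZSF22}, at every signal strength.

\subsection{Accuracy and sharp resolution for Gaussian components}

Let $\bff,\bg$ be the leading left and right singular vectors of $\bY$, with $\|\bff\|^2=n$ and $\|\bg\|^2=d$. Write $\cos(\by,\bz)=|\by^\top\bz|/(\|\by\|\|\bz\|)$. For $s>\gamma^{-1/4}$, it is known \cite{BGN12} that in probability
\begin{equation}\label{eq:bbp}
\|\bY\|^2\to\frac{(1+s^2)(1+\gamma s^2)}{s^2},\qquad \cos^2(\bg,\bv)\to\frac{\gamma s^4-1}{\gamma s^2(1+s^2)}>0.
\end{equation}

The spurious clusters have a cost for the estimated direction, which no rescaling can repair.

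\begin{theorem}\label{thm:worse}
In Assumption \ref{as:model}, let all entries of $\bu,\bv$ be i.i.d.\ $\cN(0,1)$, and let $s>\gamma^{-1/4}$. For every $\epsilon>0$ there is $\delta>0$ such that, for any local maximizer chosen as a measurable function of $\bY$,
\[
\mathbb{P}\big[\hat s\ge\epsilon\ \text{ and }\ \cos(\m,\bv)>\cos(\bg,\bv)-\delta\big]\to0.
\]
\end{theorem}

Finally, the order $s^2$ in Theorem \ref{thm:spiked}(b) is sharp. Let $\cF_{\rm normal}$ be the supremum of $\cF$ over fits whose two priors are centered normal laws. Let $d_K$ denote Kolmogorov distance.

\begin{theorem}\label{thm:sharp}
There are $s_0,c,C>0$ depending only on $\gamma$ with the following property. Suppose Assumption \ref{as:model} holds with $\bar\pi_*=\pi_*=\cN(0,1)$ and $s\ge s_0$. Then w.h.p.\ every local maximizer with $\cF\ge\cF_{\rm normal}$, and in particular every global maximizer, satisfies $|\hat s-s|\le C$ and
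\[
cs^2\le N_1(\pi^\circ)\le Cs^2,\qquad \frac c{s^2}\le d_K\big(\pi^\circ,\cN(0,1)\big)\le\frac C{s^2},\qquad \cos(\m,\bg)\ge1-Ce^{-cs^2}.
\]
\end{theorem}

Thus the error in the prior decays polynomially in $s$, while the loss of accuracy relative to PCA is positive but exponentially small.

\section{Conclusion}

With nonparametric priors, mean-field empirical Bayes PCA has a finite resolution, set by the signal strength and not by the size of the matrix. The fitted prior can have a bounded number of atoms in the bulk even when the true PCs are Gaussian. A small number of atoms in a very large data set is therefore not by itself evidence of clusters.

Our results concern local maximizers of the exact objective. They do not describe how quickly coordinate ascent leaves the normal solution, and early stopping may reduce the effect. We have also not treated normal scale mixtures or joint priors for several PCs. For large $s$, a heuristic evaluation of Lemma \ref{lem:second} at the normal solution suggests that the unstable perturbations of $\pi^\circ$ are those with wavelength below $2\pi/(\sqrt\gamma s^2)$. It is open whether the atoms of the global maximizer have this spacing.

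\appendix

\section{Proof preliminaries}

\paragraph{Notations and conventions.}
The constants $c,C>0$ may change between lines. We set $A=2+\sqrt\gamma$. Given $\bx\in\R^d$ and a function $h$, write $h(\bx)$ for its entrywise application, $\langle h\rangle=d^{-1}\sum_jh(x_j)$, and $\|h\|_\bx=\langle|h|^2\rangle^{1/2}$. Given also a prior $\pi$, define for $z\in\mathbb{C}$
\[
Z_\pi(x)=\int e^{x\theta-\theta^2/2}\,\pi(d\theta),\qquad h_z(x)=\frac{e^{xz-z^2/2}}{Z_\pi(x)},\qquad D(z)=\langle h_z\rangle.
\]
An NPMLE for $\bx$ is a maximizer of $\langle\log Z_\pi\rangle$. The posterior given $x$ is $h_\theta(x)\pi(d\theta)$. We denote its expectation by $\E_x$ and its mean by $\eta(x)=(\log Z_\pi)'(x)$. For bounded $\alpha$, we have $\frac{d}{dx}\E_x[\alpha(\theta)]=\Cov_x(\theta,\alpha(\theta))$.

\subsection{The noise matrix}

\begin{lemma}\label{lem:noise}
There are $c_0,\delta_0\in(0,1)$ depending only on $\gamma$ such that, with probability at least $1-2e^{-n/2}$, we have $\|\bW\|\le A$ and $\|(\bW\bz)_I\|\ge c_0\|\bz\|$ for every set $I$ of at least $n/2$ rows and every $\bz$ with at most $\delta_0d$ nonzero entries.
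\end{lemma}
\begin{proof}
The norm bound fails with probability at most $e^{-n/2}$ \cite{DS01}. For fixed $I$ and unit $\bz$, we have $n\|(\bW\bz)_I\|^2\sim\chi^2_{|I|}$. So $\mathbb{P}[\|(\bW\bz)_I\|\le2c_0]\le(8ec_0^2)^{n/4}\le2^{-n}e^{-2n}$ for small $c_0$. The sparse unit vectors have a $(c_0/A)$-net of size at most $(3eA/(c_0\delta_0))^{\delta_0d}$, which is at most $e^n$ for small $\delta_0$. Take a union bound over the net and over $I$.
\end{proof}

\subsection{First-order conditions}

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(a)] At a local maximizer with $\bar t=1$, the prior $\pi$ is an NPMLE for $\bx=\bY^\top\mb$, and $q_j$ is the posterior given $x_j$. With the scaling $\gamma t=1$, the same holds for $(\bar\pi,\bar q_i)$ with observations $\bY\m$.
\item[(b)] Let $\pi$ be an NPMLE for any $\bx$. Then $D\le1$ on $\R$, with equality on the support of $\pi$. This support is finite, and $\pi$ is the average of the $d$ posteriors. Moreover,
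\[
\int\theta^2\,d\pi=\langle x\eta\rangle\le\langle x^2\rangle,\qquad \big\langle\E_x(x-\theta)^2\big\rangle\le1.
\]
\end{enumerate}
In particular, at a local maximizer the normalized priors have second moment $1$, and $\hat s\le\|\bY\|/\sqrt\gamma$.
\end{lemma}
\begin{proof}
As a function of $(q,\pi)$, the ELBO is $\sum_j[\int(x_j\theta-\theta^2/2)\,dq_j-\KL(q_j\|\pi)]$ plus a constant. This is jointly concave, so a local maximizer maximizes it globally. By the Gibbs variational principle, the $j$-th term is uniquely maximized by the posterior, with value $\log Z_\pi(x_j)$. The other factor is treated in the same way. This shows (a).

Part (b) follows the classical argument of \cite{Lin83}. Perturbing $\pi$ towards $\delta_\theta$ gives $D(\theta)\le1$. Since $\int D\,d\pi=1$, equality holds on the support. The support is finite because $D$ is analytic and vanishes at $\pm\infty$. The average posterior is $D\pi=\pi$. On the support, $D'=0$ and $D''\le0$, so
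\[
0=\int\theta D'\,d\pi=\langle x\eta\rangle-\int\theta^2\,d\pi,\qquad 0\ge\int D''\,d\pi=\big\langle\E_x(x-\theta)^2\big\rangle-1.
\]
The remaining inequality follows from Cauchy--Schwarz and $\langle\eta^2\rangle\le\int\theta^2\,d\pi$. For the last assertion, use $\|\mb\|^2\le n$ when $\bar t=1$.
\end{proof}

\begin{lemma}\label{lem:exist}
The supremum of $\cF$ is attained.
\end{lemma}
\begin{proof}
Point masses at $0$ give $\cF=0$, so assume the supremum is positive. Since $\cF\le\sqrt{nd}\,\|\bY\|\hat s-d\hat s^2/2$, along any maximizing sequence $\hat s$ eventually stays in a compact subset of $(0,\infty)$. Scale so that $\bar t=1$, then replace first $(q,\pi)$ and then $(\bar q,\bar\pi)$ by an optimal choice given the other. An NPMLE exists and is supported within the range of its observations \cite{Lin83}. So we obtain a maximizing sequence of fits supported on one compact interval, where $\cF$ is weakly upper semicontinuous.
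\end{proof}

\begin{lemma}\label{lem:gaussdata}
Suppose $\bx\toW\cN(0,\sigma^2)$ with $\sigma\ge0$, and let $\pi_d$ be an NPMLE for $\bx$. Then $\pi_d$ converges to $\pi_0=\cN(0,(\sigma^2-1)_+)$, weakly and in second moment.
\end{lemma}
\begin{proof}
The second moments of $\pi_d$ are bounded by Lemma \ref{lem:first}. Pass to a subsequence with weak limit $\pi_\infty$. Then $\log Z_{\pi_d}$ and its derivative converge locally uniformly, and $|\log Z_{\pi_d}(x)|\le C(1+x^2)$ by Jensen's inequality. With $X\sim\cN(0,\sigma^2)$, optimality gives $\E\log Z_{\pi_\infty}(X)\ge\E\log Z_{\pi_0}(X)$.

If $\sigma\ge1$, this says that $\KL(\cN(0,\sigma^2)\|\pi_\infty*\cN(0,1))\le0$, so $\pi_\infty=\pi_0$. If $\sigma<1$, it gives $1\le\E Z_{\pi_\infty}(X)=\int e^{-(1-\sigma^2)\theta^2/2}\,d\pi_\infty$, so $\pi_\infty$ is the point mass at $0$. Finally, $\int\theta^2\,d\pi_d=\langle x\eta\rangle\to(\sigma^2-1)_+$. Here the large $|x_j|$ contribute negligibly by Cauchy--Schwarz, since $\langle\eta^2\rangle$ is bounded.
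\end{proof}

\section{Analysis of local maximizers}

Throughout this appendix we fix a local maximizer with $\hat s>0$, scaled so that $\bar t=1$ and $t=\hat s^2$. Let $\bx=\bY^\top\mb$. Let $\cT$ be the real span of the functions $h_\theta$, as $\theta$ ranges over the atoms of $\pi$.

\subsection{The second-order condition}

\begin{lemma}\label{lem:second}
There is a linear functional $\ell$ on $\cT$ such that every $h\in\cT$ with $\ell(h)=0$ satisfies
\[
\sum_{i=1}^n\Var(\bar q_i)\,\big(\bY h'(\bx)\big)_i^2\le\sum_{j=1}^dh(x_j)^2.
\]
\end{lemma}
\begin{proof}
Each $h\in\cT$ has the form $h(x)=\E_x[\alpha(\theta)]$ for a unique function $\alpha$ on the support of $\pi$, and $\int\alpha\,d\pi=\langle h\rangle$. Define $\ell(h)=\langle\Cov_x(\theta^2,\alpha)\rangle$. Set $\by=\bY h'(\bx)$ and $w_i=\Var(\bar q_i)$. Keep $\bar\pi$ fixed, and consider
\[
\pi^\epsilon=\big[1+\epsilon(\alpha-\langle h\rangle)\big]\pi,\qquad q_j^\epsilon=\big[1+\epsilon(\alpha-h(x_j))\big]q_j,\qquad \bar q_i^\epsilon=\big[1+\epsilon y_i(a-\bar m_i)\big]\bar q_i.
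\]
All supports are compact, so for small $|\epsilon|$ this is a line segment of fits, on which $\cF$ is smooth. The means become $m_j+\epsilon h'(x_j)$ and $\bar m_i+\epsilon w_iy_i$. As $\ell(h)=0$, the value of $t$ is constant, so $\bar t\,t$ is affine in $\epsilon$.

Along a segment, the second derivative of $\KL(q\|p)$ is $\int(\dot q/q-\dot p/p)^2\,dq$. At $\epsilon=0$ this equals $(h(x_j)-\langle h\rangle)^2$ for $(q_j^\epsilon,\pi^\epsilon)$, and $w_iy_i^2$ for $(\bar q_i^\epsilon,\bar\pi)$. Hence
\[
0\ge\frac{d^2\cF}{d\epsilon^2}\Big|_{\epsilon=0}=2\sum_iw_iy_i^2-\sum_iw_iy_i^2-\sum_j\big(h(x_j)-\langle h\rangle\big)^2.\qedhere
\]
\end{proof}

\subsection{Oscillating functions in the span of the atoms}

Define the seminorm $\|h\|_\cH^2=\|h\|_\bx^2+\|h'\|_\bx^2$. For $R>0$, let $P(x)\in[0,1]$ be the posterior probability of $[-R,R]$ given $x$. Since $\langle\E_x\theta^2\rangle=\hat s^2$, the Markov and Cauchy--Schwarz inequalities give
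\begin{equation}\label{eq:P}
\langle1-P\rangle\le\hat s^2/R^2,\qquad \|P'\|_\bx\le\hat s.
\end{equation}

\begin{lemma}\label{lem:waves}
There is an absolute constant $C_1$ with the following property. Suppose $R\ge\max(1,\hat s)$ and $N_R(\pi)\ge C_1R^2$. Then for all $\omega\in[-R,R]$,
\[
\operatorname{dist}_\cH\big(Pe^{\ii\omega x},\,\cT+\ii\cT\big)\le1,\qquad \big|\langle Pe^{\ii\omega x}\rangle\big|\le2e^{-\omega^2/2}.
\]
\end{lemma}
\begin{proof}
For real $\theta,\omega$ we have
\begin{equation}\label{eq:complex}
h_{\theta+\ii\omega}(x)=e^{\omega^2/2}e^{\ii\omega(x-\theta)}h_\theta(x),\qquad h_z'=(z-\eta)h_z.
\end{equation}
We first bound $\|h_z\|_\cH$ for $|z|\le10R$. The posterior reweights $\pi$ by a decreasing function of $(x-\theta)^2$, so $\E_x(x-\theta)^2\le\int(x-\theta)^2\,d\pi$. Thus $|\eta(x)|\le2|x|+\hat s$, and $1+|z-\eta(x)|^2\le CR^2\cosh x$. Let $\mu$ be the mean of $\pi$, so $|\mu|\le\hat s$. Jensen's inequality gives $Z_\pi(x)\ge e^{\mu x-\hat s^2/2}$. Applying this to one factor of $Z_\pi$, we get for $|\theta|\le10R$ that
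\[
h_\theta(x)^2e^{\pm x}\le e^{CR^2}h_{2\theta-\mu\pm1}(x).
\]
Averaging over the $x_j$ and using $D\le1$ yields $|D(z)|\le\|h_z\|_\cH\le e^{CR^2}$.

Let $F(z)$ be either $D(z)-1$, or the projection of $d^{-1/2}(h_z(\bx),h_z'(\bx))\in\mathbb{C}^{2d}$ orthogonal to the image of $\cT+\ii\cT$. In both cases $F$ is entire and vanishes at the $N$ atoms $\theta_1,\ldots,\theta_N$ of $\pi$ in $[-R,R]$. The maximum principle for $F(z)/\prod_l(z-\theta_l)$ on $|z|\le10R$ gives
\begin{equation}\label{eq:schwarz}
\|F(z)\|\le(4/9)^Ne^{CR^2}\le1\qquad\text{for }|z|\le3R,
\end{equation}
if $C_1$ is large enough. By \eqref{eq:complex},
\[
P(x)e^{\ii\omega x}=e^{-\omega^2/2}\int_{[-R,R]}e^{\ii\omega\theta}h_{\theta+\ii\omega}(x)\,\pi(d\theta).
\]
Here $|\theta+\ii\omega|\le2R$, so both claims follow from \eqref{eq:schwarz}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Work on the event of Lemma \ref{lem:noise}. We may assume $\kappa>0$. Note that $\kappa\le2$, since the variances of the $\bar q_i$ have average at most $1$.

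\paragraph{Step 1: Constants.}
Fix a closed arc $\Gamma$ of the circle $\R/2\pi\mathbb{Z}$ with Haar probability $\delta_0/2$. Fix a $(k+2)$-dimensional space $V$ of smooth real functions on the circle supported in $\Gamma$. Let $V_1$ be the compact set of $\psi\in V$ for which $(\psi')^2$ has Haar mean $1$. Let $B$ bound $\sum_l(1+|l|)|\hat\psi(l)|$ over $V_1$, where $\hat\psi(l)$ are the Fourier coefficients. Set $\epsilon=c_0/(8A)$. Choose $J$ so that for all $\psi\in V_1$:
\begin{enumerate}
\item[(i)] The $J$-th Fourier partial sum $\psi_J$ satisfies $\|\psi_J'-\psi'\|_\infty\le\epsilon$.
\item[(ii)] If a probability measure $\lambda$ on the circle has $|\hat\lambda(l)|\le1/J$ for $1\le|l|\le J$, then $\lambda(\Gamma)\le\delta_0$ and $\int(\psi')^2\,d\lambda\ge1/4$.
\end{enumerate}
Property (ii) holds for large $J$ because such measures converge weakly to Haar measure as $J\to\infty$. All these choices depend only on $(\gamma,k)$.

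For a large constant $C_0=C_0(\gamma,k)$, set
\[
R=C_0\max(\hat sL,\kappa^{-1/2}),\qquad \omega=R/J.
\]
Then $1/\omega$, $\hat s/\omega$ and $\hat s/R$ are all at most $2J/C_0$. Since $N_L(\pi^\circ)\le N_R(\pi)$, it suffices to derive a contradiction from $N_R(\pi)\ge C_1R^2$.

\paragraph{Step 2: Sparse oscillations.}
By Lemma \ref{lem:waves} and \eqref{eq:P}, for $1\le|l|\le J$ and large $C_0$,
\[
|\langle e^{\ii l\omega x}\rangle|\le2e^{-\omega^2/2}+\hat s^2/R^2\le1/J.
\]
So (ii) applies to the empirical law of the phases $\omega x_j$. For each $\psi\in V_1$, the vector $\bz=\psi'(\omega\bx)$ therefore has at most $\delta_0d$ nonzero entries, and $\|\bz\|\ge\sqrt d/2$.

\paragraph{Step 3: An ascent direction.}
For $\psi\in V$, set $H(x)=P(x)\psi_J(\omega x)/\omega$. Let $h\in\cT$ be a nearest point to $H$ in $\|\cdot\|_\cH$, chosen to depend linearly on $\psi$. The conditions $\ell(h)=0$ and $(\bY-\bW)h'(\bx)=0$ impose at most $k+1$ linear constraints on $\psi$. Fix $\psi\in V_1$ satisfying them.

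Lemma \ref{lem:waves} gives $\|h-H\|_\cH\le B/\omega$, so $\|h\|_\bx\le2B/\omega$. Also,
\[
H'(x)-\psi'(\omega x)=P(x)(\psi_J'-\psi')(\omega x)-(1-P(x))\psi'(\omega x)+P'(x)\psi_J(\omega x)/\omega.
\]
By (i) and \eqref{eq:P}, for large $C_0$,
\[
d^{-1/2}\|h'(\bx)-\bz\|\le B/\omega+\epsilon+B\hat s/R+B\hat s/\omega\le2\epsilon.
\]
Let $I=\{i:\Var(\bar q_i)\ge\kappa\}$, so that $|I|\ge n/2$. By Lemma \ref{lem:noise},
\[
\|(\bY h'(\bx))_I\|=\|(\bW h'(\bx))_I\|\ge(c_0/2-2A\epsilon)\sqrt d=c_0\sqrt d/4.
\]
Lemma \ref{lem:second} now gives $\kappa c_0^2/16\le4B^2/\omega^2\le4B^2J^2\kappa/C_0^2$. This is false for $C_0>8BJ/c_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unimodal}]
The laws unimodal at $0$ are the mixtures of the uniform laws $U_a$ between $0$ and $a$, where $U_0$ is the point mass at $0$. This class is convex and scale invariant. As in Lemma \ref{lem:first}, the $q_j$ are posteriors, and $\int D\,dU_a\le1$ for all $a$, with equality on the support of the mixing measure. This function of $a$ is analytic and vanishes at $\pm\infty$, so that support is finite. Its nonzero points are the jumps of the density. Likewise $\bar\pi$ has compact support.

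Set $\tilde h_z=\int_0^zh_w\,dw$, and let $\cT$ be the span of $\tilde h_a$ over the jumps $a$. Reweighting the mixture components preserves unimodality and corresponds to a bounded $\alpha$ with $\int\alpha\,d\pi=\langle h\rangle$. So Lemma \ref{lem:second} holds for this $\cT$.

The growth bound in Lemma \ref{lem:waves} used $\int\theta^2\,d\pi\le\hat s^2$ and $D\le1$. The first remains true. Indeed, the restriction of $\pi$ to $[-y,y]$ is a multiple of a unimodal law, so $\int_{[-y,y]}D\,d\pi\le\pi([-y,y])$. Thus $|\theta|$ is stochastically smaller under $\pi$ than under $D\pi=d^{-1}\sum_jq_j$. For the second, integrating $h_{\theta+y}+h_{\theta-y}\ge2e^{-y^2/2}h_\theta$ over $y\in[0,1]$ gives
\[
D(\theta)\le\int_{\theta-1}^{\theta+1}D(w)\,dw\le2(1+|\theta|),
\]
which suffices.

Finally, the antiderivatives of the two functions $F$, taken to vanish at $0$, vanish at every jump. So \eqref{eq:schwarz} holds for these antiderivatives, and Cauchy's estimate gives $\|F(z)\|\le1$ for $|z|\le2R$. This proves Lemma \ref{lem:waves} with jumps in place of atoms. The proof of Theorem \ref{thm:atoms} then applies unchanged.
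\end{proof}

\section{Consequences in the spiked model}

\subsection{Lower bounds for the posterior variance}

\begin{proof}[Proof of Theorem \ref{thm:spiked}(a)]
Since $\hat s\le\|\bY\|/\sqrt\gamma$ is bounded w.h.p., it suffices by Theorem \ref{thm:atoms} to bound $\kappa$ from below.

Let $S_\zeta$ be the set of vectors $b\one+\bz\in\R^n$ where $|b|\le1$, $\|\bz\|\le2\sqrt n$, and $\bz$ has at most $\zeta n$ nonzero entries. Identify a vector with its empirical law. For each integer $l$ there is $\zeta_l>0$ such that w.h.p.
\begin{equation}\label{eq:net}
\sup_{\by\in S_{\zeta_l}}W_2\big(\bW^\top\by,\,\cN(0,\|\by\|^2/n)\big)\le1/l.
\end{equation}
Indeed, for fixed $\by$ this distance has mean $o(1)$, and is a $3d^{-1/2}$-Lipschitz function of $d$ standard Gaussians. So it exceeds $1/(2l)$ with probability at most $e^{-c_ln}$. When $\|\bW\|\le A$, it is $Cn^{-1/2}$-Lipschitz in $\by$. For small $\zeta$ and large $n$, the set $S_\zeta$ has a net of mesh $\sqrt n/(2Cl)$ with at most $e^{c_ln/2}$ points. A union bound gives \eqref{eq:net}.

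Choose events $E_n$ of probability tending to $1$ on which $\|\bW\|\le A$, the vectors $\bu,\bv$ converge at a deterministic rate, and \eqref{eq:net} holds for all $l\le l_n$, where $l_n\to\infty$. Suppose that, along a subsequence, there are outcomes in $E_n$ and local maximizers with $\hat s\ge\epsilon$ and $\kappa\to0$. Scale so that $\bar t=1$. Then
\[
\bar q_i(da)\propto\exp\big((\bY\m)_ia-\gamma\hat s^2a^2/2\big)\,\bar\pi(da).
\]
At least $n/2$ indices have $\Var(\bar q_i)\le\kappa$, and $\|\bY\m\|^2\le Cn$. So one of these indices has $|(\bY\m)_i|\le C$. Along a further subsequence, this entry, $\hat s$ and $\bar\pi$ all converge. The limit of $\bar q_i$ is equivalent to the limit of $\bar\pi$ and has variance $0$. Hence $\bar\pi$ converges to a point mass at some $b\in[-1,1]$.

Since $\bar\pi$ is the average of the $\bar q_i$ and has second moment $1$, we get $n^{-1}\sum_i|\bar m_i-b|\le\int|a-b|\,d\bar\pi\to0$. Let $\bz$ retain the entries of $\mb-b\one$ that exceed $1$ in absolute value. Then $\bz$ has $o(n)$ nonzero entries, $\|\bz\|\le2\sqrt n$, and $\|\mb-b\one-\bz\|=o(\sqrt n)$. The entries of $\bu$ are uniformly square integrable with mean tending to $0$, so $\bu^\top\mb=o(n)$. By \eqref{eq:net}, along a subsequence $\bY^\top\mb\toW\cN(0,\sigma^2)$ with $\sigma^2=\lim\|\mb\|^2/n\le1$. Lemma \ref{lem:gaussdata} gives $\hat s\to0$, a contradiction.
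\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spiked}(b)]
Scale so that $\gamma t=1$. Then $\bar t=\gamma\hat s^2$, and the median variance of the $\bar q_i$ is $\kappa'=\gamma\hat s^2\kappa$. It suffices to show $\kappa'\ge c(\gamma,M)$.

The observations for the left factor are $\by=\bY\m=b\bu+\bW\m$, where $b=s\bv^\top\m/n$. We have $\|\m\|^2\le n$, and $\|\by\|^2\ge n\gamma\hat s^2$ by Lemma \ref{lem:first}. Hence w.h.p.
\[
(\sqrt\gamma\hat s-A)/2\le|b|\le2s\sqrt\gamma.
\]
Set $B=4A+4$ and $T=100M(2B+2)$. Choose $s_0$ so that $|b|\ge T/10$.

Call $i$ \emph{good} if $\Var(\bar q_i)\le\kappa'$, $|u_i|\le5$, $|(\bW\m)_i|\le4A$ and $\int(y_i-a)^2\,d\bar q_i\le16$. By Markov's inequality and Lemma \ref{lem:first}, each of the last three conditions fails for at most $n/16$ indices. So at least $n/4$ indices are good. Each good index has $|\bar m_i-bu_i|\le B$.

Let $i,i'$ be good with $|bu_i-bu_{i'}|\le T$. Set $J_i=[\bar m_i-1,\bar m_i+1]$, so that $\bar q_i(J_i)\ge1-\kappa'$. Since $\bar q_i$ and $\bar q_{i'}$ are exponential tilts of each other,
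\[
\bar q_i(J_{i'})\,\bar q_{i'}(J_i)=\int_{J_i\times J_{i'}}e^{-(y_i-y_{i'})(a-a')}\,\bar q_i(da)\,\bar q_{i'}(da')\ge e^{-(T+2B+2)^2}(1-\kappa')_+^2.
\]
If $J_i$ and $J_{i'}$ are disjoint, the left side is at most $(\kappa')^2$. Suppose $\kappa'$ is below a small enough $c(\gamma,M)$. Then the intervals must intersect, so $|bu_i-bu_{i'}|\le2B+2$.

It follows that the good $u_i$ lie in at most $10|b|/T+1$ intervals of length $(2B+2)/|b|$. The number of these intervals is bounded in $n$, and the empirical distribution function of $\bu$ converges uniformly. So the fraction of good indices is at most $M(2B+2)(10/T+1/|b|)+o(1)\le1/5+o(1)$, a contradiction.
\end{proof}

\subsection{Comparison with PCA}

\begin{proof}[Proof of Theorem \ref{thm:worse}]
\emph{Step 1: $\m$ is not parallel to $\bg$.} We claim that for some $\delta'>0$, w.h.p.\ every local maximizer with $\hat s\ge\epsilon$ has $\cos(\m,\bg)\le1-\delta'$. By rotational invariance, $\bff\toW\cN(0,1)$ in probability. Work on events where this holds at a deterministic rate, $\|\bY\|$ is bounded, and Theorem \ref{thm:spiked}(a) holds for $\bar\pi^\circ$.

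Suppose $\cos(\m,\bg)\to1$ along a sequence of such outcomes and maximizers. With the scaling $\gamma t=1$, we have $\|\bY\m-b_n\bff\|=o(\sqrt n)$ for bounded $b_n$. So $\bY\m\toW\cN(0,\sigma^2)$ along a subsequence. By Lemma \ref{lem:gaussdata}, $\bar\pi$ converges to a normal law with variance $\lim\gamma\hat s^2>0$. Thus $\bar\pi^\circ\to\cN(0,1)$, contradicting the bound on $N_1(\bar\pi^\circ)$.

\emph{Step 2: Directions orthogonal to $\bg$ are uninformative.} Let $\tilde v_1,\ldots,\tilde v_d$ be the coordinates of $\bv$ in an orthonormal eigenbasis of $\bY^\top\bY$, ordered by decreasing eigenvalue. Integrating out $\bu$, the density of $\bv$ given $\bY$ is a function of $\|\bv\|$ times
\[
\exp\bigg(\frac{s^2\|\bY\bv\|^2}{2(1+s^2\|\bv\|^2/n)}\bigg).
\]
This is invariant under changing the sign of any $\tilde v_l$. Exchanging two coordinates shows that $\E[\tilde v_l^2\mid\bY]$ is nonincreasing in $l$. Hence any $\bY$-measurable $\bz\perp\bg$ with $\|\bz\|\le1$ satisfies $\E(\bz^\top\bv)^2\le\E\tilde v_2^2$.

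We check that $\E\tilde v_2^2=o(d)$. Condition on $\bv$ and rotate it onto the first axis. Then $\bY=(\by,\bY_0)$, where $\bY_0$ is pure noise and $\by$ is an independent isotropic Gaussian vector with entry variance at least $1/n$. Let $(\alpha,\mathbf{w})$ be the second unit eigenvector of $\bY^\top\bY$, with eigenvalue $\lambda_2$. Then $\alpha^2=\tilde v_2^2/\|\bv\|^2$ and
\[
(\lambda_2-\bY_0^\top\bY_0)\mathbf{w}=\alpha\bY_0^\top\by.
\]
By interlacing, $\lambda_2\to(1+\sqrt\gamma)^2$. Let $\Pi$ project onto the eigenvectors of $\bY_0^\top\bY_0$ with eigenvalues within a small $\zeta>0$ of this limit. W.h.p.\ $|\alpha|\|\Pi\bY_0^\top\by\|\le2\zeta$. Also $\|\Pi\bY_0^\top\by\|^2\ge c\zeta^{3/2}$ w.h.p., by the square-root edge of the Marchenko--Pastur law. So $\alpha^2\le C\zeta^{1/2}$ w.h.p. As $\zeta$ is arbitrary and $\|\bv\|^2/d$ is bounded in $L^2$, we get $\E\tilde v_2^2=o(d)$.

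Combining the two steps, on the event $\hat s\ge\epsilon$ we have $\cos(\m,\bv)\le(1-\delta')\cos(\bg,\bv)+o_{\mathbb{P}}(1)$. The result follows from \eqref{eq:bbp}.
\end{proof}

\section{Sharp resolution for Gaussian components}

\subsection{Gaussian comparison}

For a vector $\m$, let $\rho(\m)\ge0$ be the maximum of $\E[GM]$ over couplings of $G\sim\cN(0,1)$ with a uniformly chosen entry $M$ of $\m$.

\begin{lemma}\label{lem:compare}
Suppose Assumption \ref{as:model} holds with $\bar\pi_*=\pi_*=\cN(0,1)$ and $s>0$. Then w.h.p., simultaneously for all $\mb\in\R^n$ and $\m\in\R^d$,
\[
\frac{\mb^\top\bY\m}n\le s\gamma\sqrt{\Big(\rho(\mb)^2+\frac{\|\mb\|^2}{ns^2}\Big)\Big(\rho(\m)^2+\frac{\|\m\|^2}{d\gamma s^2}\Big)}+o(1)\frac{\|\mb\|\|\m\|}n.
\]
\end{lemma}
\begin{proof}
Condition on $\bu,\bv$. By homogeneity, take $\|\mb\|^2=n$ and $\|\m\|^2=d$. Fix $\bar\rho,\rho\in[0,1]$, and consider the pairs with $\rho(\mb)\le\bar\rho$ and $\rho(\m)\le\rho$. For independent standard Gaussian vectors $\bar\bz,\bz$, compare $\mb^\top\bY\m$ with
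\[
\frac sn(\bu^\top\mb)(\bv^\top\m)+\sqrt\gamma\,\bar\bz^\top\mb+\bz^\top\m.
\]
The two processes have equal means. For two pairs with normalized inner products $\bar c$ and $c$, their increment variances are $2d(1-\bar cc)\le2d(2-\bar c-c)$. By the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07}, the second process has the larger expected maximum.

Set $(\bar p,\bar p')=(\bu^\top\mb,\bar\bz^\top\mb)/n$ and $(p,p')=(\bv^\top\m,\bz^\top\m)/d$. The rows of $(\bu,\bar\bz)$ converge in $W_2$ to a standard bivariate normal law. So every combination $\bu\cos\vartheta+\bar\bz\sin\vartheta$ is uniformly close to $\cN(0,1)$, and $\bar p^2+\bar p'^2\le\bar\rho^2+o(1)$. Likewise $p^2+p'^2\le\rho^2+o(1)$. These errors are uniform in the pair and tend to $0$ in mean. Up to such errors, two applications of Cauchy--Schwarz bound the second process, divided by $n$, by
\[
s\gamma\bar pp+\sqrt\gamma\bar p'+\gamma p'\le\bar\rho\sqrt{s^2\gamma^2p^2+\gamma}+s^{-1}\cdot s\gamma p'\le\sqrt{(\bar\rho^2+s^{-2})(s^2\gamma^2\rho^2+\gamma)}.
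\]
The maximum of $\mb^\top\bY\m/n$ is $\sqrt{\gamma/n}$-Lipschitz in $\sqrt n\,\bW$, so it concentrates about its mean. A union bound over a slowly refining grid of values $(\bar\rho,\rho)$ completes the proof.
\end{proof}

\subsection{The information cost of nonlinear denoising}

Let $\mathsf{P}$ be a law of $(G,\Theta)$ with $G\sim\cN(0,1)$, $\E\Theta^2=1$ and $\rho=\E[G\Theta]\in[0,1)$. Let $\mathsf{Q}$ be the law with the same marginal for $\Theta$ under which $G\mid\Theta\sim\cN(\rho\Theta,1-\rho^2)$. Unmarked expectations are under $\mathsf{P}$. Define
\begin{equation}\label{eq:defs}
\sigma^2=\frac1{1-\rho^2},\qquad \beta^2=\E\big[\E[\Theta\mid G]^2\big],\qquad \nu=\sigma^2(\beta^2-\rho^2)\in[0,1],\qquad \Delta=\KL(\mathsf{P}\|\mathsf{Q}).
\end{equation}
Thus $\nu$ measures the nonlinearity of $\E[\Theta\mid G]$. Since $\E(G-\rho\Theta)^2=1-\rho^2$, the mutual information under $\mathsf{P}$ is
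\begin{equation}\label{eq:info}
I(G;\Theta)=-\tfrac12\log(1-\rho^2)+\Delta.
\end{equation}

\begin{lemma}\label{lem:regret}
There are absolute constants $c,C>0$ such that $\rho^2\nu\le C(L^2\Delta+e^{-cL^2})$ for all $1\le L\le\sigma$.
\end{lemma}
\begin{proof}
Write $\cR=L^2\Delta+e^{-cL^2}$. Set $X=\sigma G$ and $Z=X-\sigma\rho\Theta$. Under $\mathsf{Q}$, the variable $Z$ is standard normal and independent of $\Theta$. Define
\[
\xi(X)=\E[Z-X/\sigma^2\mid X]=\sigma\rho\big(\rho G-\E[\Theta\mid G]\big),
\]
so that $\E\xi^2=\rho^2\nu$. Let $\varphi$ be $\xi$ clipped to $[-L,L]$.

\emph{Step 1: Tails.} The Donsker--Varadhan inequality, applied to $\frac14Z^2\,1\{|Z|>L/2\}$, gives
\begin{equation}\label{eq:tails}
(\E_{\mathsf{P}}+\E_{\mathsf{Q}})\big[Z^2\,1\{|Z|>L/2\}\big]\le C\cR.
\end{equation}
By Jensen's inequality, $\E\xi^2\le\E\varphi^2+\E((Z-G/\sigma)^2-L^2)_+\le\E\varphi^2+C\cR$. So it suffices to bound $\E\varphi^2$.

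\emph{Step 2: A smoothed Stein identity.} Let $K_0$ be a real, even Schwartz function whose Fourier transform equals $1$ on $[-2,2]$. Set $K(y)=LK_0(Ly)e^{-y^2/2}$. Then
\begin{equation}\label{eq:K}
\int|K'(y)|e^{|y|}\,dy\le CL.
\end{equation}
Let $\phi$ be the standard normal density. The Fourier transform of $K$ is $\hat K=\hat K_0(\cdot/L)*\phi$. So $|1-\hat K|+|\hat K'|$ is at most $C$ everywhere, and at most $Ce^{-L^2/2}$ on $[-L,L]$. The inequality $\|w\|_1\le C(\|\hat w\|_2+\|\hat w'\|_2)$ then gives $\|\phi'-K*\phi'\|_1\le Ce^{-cL^2}$. Put $\psi=K'*\varphi$. For every $\theta\in\R$,
\[
\Big|\int\big[z\varphi(\theta+z)-\psi(\theta+z)\big]\phi(z)\,dz\Big|=\big|\varphi*(\phi'-K*\phi')(\theta)\big|\le C\cR.
\]
Integrating this over the law of $\sigma\rho\Theta$, and separately over $\cN(0,\sigma^2-1)$, gives
\[
\big|\E_{\mathsf{Q}}[Z\varphi(X)-\psi(X)]\big|\le C\cR,\qquad \big|\E[X\varphi(X)/\sigma^2-\psi(X)]\big|\le C\cR.
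\]
Let $F=Z\varphi(X)\,1\{|Z|\le L\}-\psi(X)$. Combining these bounds with \eqref{eq:tails},
\begin{equation}\label{eq:stein}
\E\varphi^2\le\E[\varphi\xi]=\E\big[(Z-X/\sigma^2)\varphi(X)\big]\le\E_{\mathsf{P}}F-\E_{\mathsf{Q}}F+C\cR.
\end{equation}

\emph{Step 3: Change of measure.} By \eqref{eq:K}, $\|F\|_\infty\le CL^2$. By Cauchy--Schwarz,
\[
\E\psi^2\le CL\int|K'(y)|\,\E\varphi(X-y)^2\,dy.
\]
The density $p$ of $X$ satisfies $p(x+y)\le e^{|y|}p(x)$ for $|x|\le\sigma^2$. Also, $\mathsf{P}[|X-y|>\sigma^2]\le e^{|y|-\sigma^2}\E e^{|X|}\le2e^{|y|-\sigma^2/2}$. Hence $\E\varphi(X-y)^2\le e^{|y|}(\E\varphi^2+2L^2e^{-\sigma^2/2})$. As $L\le\sigma$, we obtain
\[
\E F^2\le CL^2\,\E\varphi^2+Ce^{-cL^2}.
\]
Let $f_1,f_2$ be densities of $\mathsf{P},\mathsf{Q}$, and put $w=\sqrt{f_1}-\sqrt{f_2}$. Then $f_1-f_2=2w\sqrt{f_1}-w^2$ and $\int w^2\le\Delta$. Therefore
\[
\E_{\mathsf{P}}F-\E_{\mathsf{Q}}F\le2\sqrt{\Delta\,\E F^2}+\|F\|_\infty\Delta\le\tfrac12\E\varphi^2+C\cR.
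\]
With \eqref{eq:stein}, this gives $\E\varphi^2\le C\cR$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Constants now depend only on $\gamma$, and $s$ is large and fixed. All statements hold w.h.p., uniformly over the local maximizers in the theorem. Set $\lambda=s\gamma\sqrt{(1+s^{-2})(1+\gamma^{-1}s^{-2})}$, which is the limit of $\sqrt\gamma\|\bY\|$ by \eqref{eq:bbp}. Define
\[
\Phi(\varsigma,\bar r,r)=\lambda\varsigma\bar rr-\frac\gamma2\varsigma^2+\frac12\log(1-\bar r^2)+\frac\gamma2\log(1-r^2),
\]
and let $\Phi_*$ be its maximum over $\varsigma\ge0$ and $\bar r,r\in[0,1)$.

\paragraph{Step 1: The normal fit.}
Take $\bar\pi=\cN(0,1)$, $\pi=\cN(0,\varsigma^2)$, $\bar q_i=\cN(\bar rf_i,1-\bar r^2)$ and $q_j=\cN(\varsigma rg_j,\varsigma^2(1-r^2))$. This fit has $\cF/n\to\Phi(\varsigma,\bar r,r)$. So $\cF_{\rm normal}/n\ge\Phi_*-o(1)$. With $\Lambda=\lambda^2/\gamma$, $\bar y=1-\bar r^2$ and $y=1-r^2$, we have
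\begin{equation}\label{eq:Phi}
\Phi=-\frac\gamma2\Big(\varsigma-\frac{\lambda\bar rr}\gamma\Big)^2+\frac\Lambda2(1-\bar y)(1-y)+\frac12\log\bar y+\frac\gamma2\log y.
\end{equation}
Taking $\bar y=y=1/\Lambda$ shows that $\Phi_*\ge\Lambda/2-1-\frac{1+\gamma}2\log\Lambda>0$. In particular, the maximizers under consideration have $\hat s>0$.

\paragraph{Step 2: An upper bound for the ELBO.}
Scale so that $\bar t=1$. Let $j(G)$ be a function of $G\sim\cN(0,1)$ that is uniform on $\{1,\ldots,d\}$ and makes $m_{j(G)}$ nondecreasing in $G$. Given $G$, draw $\hat s\Theta$ from $q_{j(G)}$. By Lemma \ref{lem:first}, $\Theta\sim\pi^\circ$ and $I(G;\Theta)=d^{-1}\sum_j\KL(q_j\|\pi)$. In the notation \eqref{eq:defs}, $\rho=\rho(\m)/\hat s$ and $\beta^2=\|\m\|^2/(d\hat s^2)$. Here $\rho<1$ because $\Theta$ is discrete. Set
\[
b=\frac1{1+\gamma s^2},\qquad r^2=\rho^2+b(\beta^2-\rho^2),\qquad\text{so that}\quad 1-r^2=(1-\rho^2)(1-b\nu).
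\]
Since $b\le1/2$, \eqref{eq:info} gives $-I(G;\Theta)\le\frac12\log(1-r^2)+b\nu-\Delta$. Define the barred quantities in the same way from the left factor, with $1$ in place of $\hat s$ and $\bar b=1/(1+s^2)$. Substituting in \eqref{eq:elbo}, and using $\bar b,\gamma b\le s^{-2}$,
\[
\frac\cF n\le\Big[\frac{\mb^\top\bY\m}n-\lambda\hat s\bar rr\Big]+\Phi(\hat s,\bar r,r)-\bar\Delta-\gamma\Delta+\frac{\bar\nu+\nu}{s^2}.
\]
Combining this with Step 1,
\begin{equation}\label{eq:budget}
\Big[\lambda\hat s\bar rr-\frac{\mb^\top\bY\m}n\Big]+\big[\Phi_*-\Phi(\hat s,\bar r,r)\big]+\bar\Delta+\gamma\Delta\le\frac{\bar\nu+\nu}{s^2}+o(1).
\end{equation}
The first bracket is at least $-o(1)$ by Lemma \ref{lem:compare}. The other terms on the left are nonnegative.

\paragraph{Step 3: Localization.}
By \eqref{eq:budget}, $\Phi(\hat s,\bar r,r)\ge\Phi_*-1$. Use \eqref{eq:Phi}, the lower bound on $\Phi_*$, and $(1-\bar y)(1-y)\le1-(\bar y+y)/2$ to get
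\[
\frac\gamma2\Big(\hat s-\frac{\lambda\bar rr}\gamma\Big)^2+\Big[\frac{\Lambda\bar y}4-\frac12\log(\Lambda\bar y)\Big]+\Big[\frac{\Lambda y}4-\frac\gamma2\log(\Lambda y)\Big]\le2.
\]
Each bracket is bounded below and diverges as its argument tends to $0$ or $\infty$. So $\bar y,y\in[c/s^2,C/s^2]$ and $|\hat s-s|\le C$. Since $y\le1-\rho^2\le2y$, we have $\sigma\in[cs,Cs]$ and $\rho^2\ge1/2$. The same holds for $\bar\sigma$ and $\bar\rho$.

Apply Lemma \ref{lem:regret} to both factors with $L=c_1s$. This gives
\[
\bar\nu+\nu\le Cc_1^2s^2(\bar\Delta+\gamma\Delta)+Ce^{-cc_1^2s^2}.
\]
For a small constant $c_1$, the first term can be absorbed into the left side of \eqref{eq:budget}. Hence
\begin{equation}\label{eq:small}
\bar\Delta+\Delta+\bar\nu+\nu\le Ce^{-cs^2}.
\end{equation}

\paragraph{Step 4: The fitted prior.}
Let $\chi$ be the characteristic function of $\pi^\circ$. Compare $\E e^{\ii\omega G/\rho}$ under $\mathsf{P}$ and $\mathsf{Q}$ by Pinsker's inequality. For a small constant $c_2$ and all $|\omega|\le\Omega:=c_2s^2$, this gives
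\[
|\chi(\omega)-e^{-\omega^2/2}|\le\sqrt{2\Delta}\,e^{\omega^2/(2\rho^2\sigma^2)}\le Ce^{-cs^2}.
\]
The left side is also at most $2|\omega|$. Esseen's smoothing inequality \cite[Section XVI.3]{Fel71} yields
\[
d_K\big(\pi^\circ,\cN(0,1)\big)\le\int_{-\Omega}^\Omega\frac{|\chi(\omega)-e^{-\omega^2/2}|}{|\omega|}\,d\omega+\frac C\Omega\le\frac C{s^2}.
\]
So every atom of $\pi^\circ$ has mass at most $C/s^2$, and $\pi^\circ([-1,1])\ge1/2$. As $\pi^\circ$ is discrete, $N_1(\pi^\circ)\ge cs^2$.

Conversely, Theorem \ref{thm:spiked}(b) gives $N_2(\pi^\circ)\le Cs^2$. Since $\pi^\circ([-2,2])\ge3/4$, some atom has mass at least $c/s^2$. This gives the lower bound on $d_K$.

\paragraph{Step 5: The fitted direction.}
We have $\beta^2\le r^2+\nu$ and $\bar\beta^2\le\bar r^2+\bar\nu$. By \eqref{eq:budget} and \eqref{eq:small},
\[
\frac{\mb^\top\bY\m}n\ge\lambda\hat s\bar rr-Ce^{-cs^2}\ge(1-Ce^{-cs^2})\frac{\|\bY\|\|\mb\|\|\m\|}n.
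\]
So $\|\bY\m\|\ge(1-Ce^{-cs^2})\|\bY\|\|\m\|$. The second singular value of $\bY$ is at most $\|\bW\|\le\|\bY\|/2$. It follows that $\cos(\m,\bg)\ge1-Ce^{-cs^2}$. \qed

\end{document}
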